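# Causal Generalization of Federated Learning via Gradient Alignment without Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedIIR (Guo et al., 2023a) aligns classifier gradients across clients in order to learn invariant relationships from parameters alone. Like other invariance penalties, it keeps any spurious feature whose relation to the label happens to be stable during training. We show that gradient alignment can discard such features too, if causal and spurious mechanisms shift independently and the risk is removed from the objective. We prove that every such federation has a least causal representation, which is generated by regressing one record of a client on another. The resulting predictor is minimax optimal for non-participating clients with arbitrary spurious mechanisms. When the causal features vary enough, it is the true causal predictor. No model of the spurious features or of the nonlinear mixing is needed. We also obtain the minimax learning rate $\rho^\beta+(d/N)^{\beta/(\beta+2)}$, where $N$ counts clients, $d$ is the model complexity, $\beta$ is a source exponent and $\rho$ measures the failure of independence. Two records per client are necessary and sufficient. For linearly parameterized models, one bit from each client attains the optimal locally private rate.

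## 1. Introduction

In cross-device **federated learning**, a model is trained by many clients that hold little data each. It is then deployed on clients that took no part in training. A common route to **out-of-distribution (OOD) generalization** is to predict through **invariant relationships** only (Peters et al., 2016; Arjovsky et al., 2019).

Guo et al. (2023a) proposed to learn these relationships implicitly. Their method, FedIIR, adds to the risk a penalty on the disagreement between the clients' classifier gradients. Their theory leaves open which features it learns. The convergence analysis fixes the representation, and the generalization bound contains the total variation distance between the clients' inputs.

**Question** *Can gradient alignment provably learn a nonlinear causal representation, with a few records per client, formal privacy and little communication?*

**The Usual Perspective** Existing guarantees for invariance objectives select the most accurate invariant predictor. This works only if every predictive spurious feature reveals itself by changing during training (Arjovsky et al., 2019; Rosenfeld et al., 2021; Chen et al., 2022; Gu et al., 2024). Spurious features are numerous and unknown, so this is a strong requirement.

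**Motivation** A large federation carries another kind of information. The population that a device observes and the way that it records its observations are often determined by unrelated factors. The label frequency of a client then reflects its causal features and says nothing about its spurious mechanism. A model that predicts the label of *another record of the same client* therefore has no use for spurious features.

**A New Perspective: Remove the Risk** The gradient penalty has the same property. We show that averaging the spurious features out of a predictor can only decrease it. The attraction to spurious features comes from the risk term and from training the representation through the penalty. Our method, FedPAIR, replaces the risk by the norm of the output and learns the representation by paired regressions. Our contributions are as follows.

1. We prove that paired regressions generate a least causal representation. Its predictor solves the OOD problem over all affine combinations of the clients' causal distributions, combined with arbitrary spurious mechanisms (Theorem 3). No faithfulness or genericity is assumed.
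2. We show that this representation contains all the causal variation, for almost every labeling function (Theorem 4). For example, $k+1$ Gaussian populations identify $k$ causal features under any injective mixing.
3. We prove a finite-sample bound for the whole procedure (Theorem 5). Lower bounds match it in the number of clients, the model complexity, the privacy level and the dependence between shifts (Theorem 6).

## 2. Preliminaries

**Notation** A record is $Z=(X,Y)\in\mathcal X\times[-1,1]$, and all spaces are standard Borel. A *representation* is a measurable function of $X$. We write $|\cdot|$ for the Euclidean norm and $\mathcal R_Q(f)=\mathbb E_Q(Y-f(X))^2$ for the risk under a law $Q$.

**Federated Learning** A participating client $C\sim\mathcal Q$ holds two records $Z,Z'$ drawn independently from its law $\mathbb P_C$. The pooled law is $\mathbb P=\mathbb E\,\mathbb P_C$. The norm $\|\cdot\|$ and the inner product of functions are those of $L^2(\mathbb P)$, and functions are identified up to null sets. For a random variable $V$, we write $\mathbb E_Vg=\mathbb E[g(Z)\mid V]$. Thus $\mathbb E_Cg$ is the mean of $g$ on client $C$. If $V$ is a function of $Z$, then $\mathbb E_V$ is the projection onto the subspace $L^2(V)$.

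The *pair operator* is $Kg=\mathbb E[g(Z')\mid Z]$. It is a positive semidefinite contraction, because
$$\langle g,Kh\rangle=\mathbb E[\mathbb E_Cg\cdot\mathbb E_Ch].\tag{1}$$

**Out-of-distribution Generalization** Given a set $\mathcal C_{\rm all}$ of possible client laws, the goal is to solve
$$\min_f\sup_{Q\in\mathcal C_{\rm all}}\mathcal R_Q(f).\tag{OOD}$$
We specify $\mathcal C_{\rm all}$ in Section 4.1.

## 3. The Proposed FedPAIR Method

We first construct the representation, then state the objective, and finally describe its federated optimization.

### 3.1. Invariant Relationships from Paired Records

**Assumption A** (Invariance). There is a representation $U=\Phi^*(X)$ such that the conditional law of $Y$ given $U$ is the same for all clients.

We call $U$ the causal features and $m=\mathbb E[Y\mid U]$ the causal predictor. A client is then described by its *causal part*, the law of $U$, and its *spurious part*, the law of $X$ given $(U,Y)$.

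**Assumption B** (Independent Shifts). The causal and spurious parts of $C\sim\mathcal Q$ are indexed by independent random variables $A$ and $B$.

This is the principle of independent causal mechanisms (Huang et al., 2020; Guo et al., 2023b), imposed on just two blocks. It allows $X=G(U,W)$ for any measurable injection $G$ and spurious features $W$ of any dimension. The variable $B$ may be constant. We measure departures from Assumption B by
$$\rho=\sup\big\{|\mathrm{Cov}(\mathbb E_Cg,\mathbb E_Ch)|:\ g\in L^2(U),\ h\perp L^2(U,Y),\ \|g\|,\|h\|\le1\big\}.$$

**Definition 1** (Autonomy). A representation $\Phi$ is *autonomous* if $K$ maps $L^2(\Phi,Y)$ into $L^2(\Phi)$.

By Lemma 7, Assumption B gives $\rho=0$. The same lemma shows that the autonomous representations are exactly those that satisfy Assumption A with $\rho=0$, up to a null set of clients. Each of them is thus a possible causal explanation of the federation.

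We build features from a *schedule* of Lipschitz functions $h_1,h_2,\dots$ with values in $[-1,1]$. Put $\phi_0=1$ and $\phi_{<j}=(\phi_0,\dots,\phi_{j-1})$. Each step is of one of two kinds:
$$\text{local: }\ \phi_j=h_j(\phi_{<j}(X)),\qquad\text{regression: }\ \phi_j=\mathbb E[h_j(\phi_{<j}(X'),Y')\mid U].\tag{2}$$
When $\rho=0$, conditioning on the unknown $U$ in (2) is the same as conditioning on $X$. Each regression step is then ordinary least squares.

We fix a *complete* schedule. This means that every monomial in the features is used in some local step, and every monomial in the features and the label is used in some regression step. Any finite schedule extends to a complete one by enumeration. Define
$$\Phi^\circ=(\phi_j)_{j\ge0},\qquad f^\circ=\mathbb E[Y\mid\Phi^\circ],\qquad \Phi_M=(\sqrt{p_j}\,\phi_j)_{j\le M},$$
where $p_j=\frac1{(j+1)(j+2)}$. Note that $|\Phi_M|\le1$.

### 3.2. Optimization Objective

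Attach a linear classifier on a bounded representation $\Phi$ to a model $f$, giving $f+\langle\omega,\Phi\rangle$. The gradient of the risk of client $C$ at $\omega=0$ is $-2\,\mathbb E_C[(Y-f)\Phi]$. FedPAIR keeps $\Phi$ frozen and solves
$$\min_f\ J_\Phi(f)=\mathbb E\,\big|\mathbb E_C[(Y-f)\Phi]\big|^2+\gamma\|f\|^2.\tag{FedPAIR}$$
Up to a constant factor, the first term is the gradient variance penalized by FedIIR plus the squared global gradient. The objective is strongly convex in $f$. Its key property is proved in Appendix B.

**Theorem 2.** *Let Assumption A hold with $\rho=0$, and let $\Phi$ be a bounded function of $U$. For every $f\in L^2(X)$,*
$$J_\Phi(f)\ \ge\ J_\Phi(\mathbb E_Uf)+\gamma\|f-\mathbb E_Uf\|^2 .$$

Any predictor within $\eta$ of the minimum is therefore within $\sqrt{\eta/\gamma}$ of a function of the causal features. This holds however predictive or stable the spurious features are.

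**Discussion of related work** For constant $\Phi$, the objective and its paired estimate are those of the jackknife instrumental variable estimator of Bibaut et al. (2024), with the client as the instrument. They prove convergence to the minimum-norm solution of $\mathbb E_C[Y-f]=0$, an equation that generally has many solutions. Theorem 2 shows that independent shifts make this particular solution causal. The learned features then recover what that single equation misses. Appendix A discusses further work.

### 3.3. Optimization in Limited Communication

We split $N$ clients into $M+1$ groups of size $n=\lfloor N/(M+1)\rfloor\ge1$. Each client takes part at most once.

> **Algorithm 1** FedPAIR
>
> 1. Set $\hat\phi_0=1$.
> 2. For $j=1,\dots,M$: in a local step, set $\hat\phi_j=h_j(\hat\phi_{<j})$. In a regression step, group $j$ fits $\hat\phi_j\in\mathcal F$ with the loss $\big(h_j(\hat\phi_{<j}(X'),Y')-f(X)\big)^2$.
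> 3. Set $\hat\Phi=(\sqrt{p_j}\,\hat\phi_j)_{j\le M}$. The last group fits $\hat f\in\mathcal F$ with the loss
> $$(Y-f(X))(Y'-f(X'))\langle\hat\Phi(X),\hat\Phi(X')\rangle+\gamma f(X)^2.$$

The class $\mathcal F$ consists of functions with values in $[-1,1]$. By (1), the last loss has mean $J_{\hat\Phi}(f)$. We consider two solvers, each with its own complexity $d$.

**(a) General models.** Each fit minimizes the average loss of its group. We let $d$ be one plus the logarithm of the covering number of $\mathcal F$ at sup-norm radius $1/N$.

**(b) One private bit.** Let $\mathcal F=\{\langle\theta,\Gamma\rangle:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^D$ is convex and compact. The dictionary $\Gamma(X)$ may be nonlinear and satisfies $|\Gamma|\le1$ and $\mathbb E\,\Gamma\Gamma^\top\succeq\sigma I$. Fix $\varepsilon\in(0,1]$ and put $\tau=\tanh(\varepsilon/2)$.

The server sends the current parameters and a uniformly random unit vector $v$. The client computes the gradient $g$ of its loss, which satisfies $|g|\le6$ for $\gamma\le1$. It returns a bit $b\in\{\pm1\}$ with mean $\frac{\tau|g|}6\,\mathrm{sign}\langle v,g\rangle$. The server runs projected SGD with the estimate $6bv/(\tau\,\mathbb E|v_1|)$, as specified in Lemma 9.

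Both values of $b$ have probability between $\frac1{1+e^\varepsilon}$ and $\frac{e^\varepsilon}{1+e^\varepsilon}$. The protocol is therefore $\varepsilon$-locally differentially private for the client's whole dataset. We let $d=D/(\sigma\varepsilon^2)$.

## 4. Theoretical Analysis

We first determine where $f^\circ$ generalizes and when it equals $m$. We then determine how fast it can be learned.

### 4.1. Generalization Analysis

For an autonomous $\Phi$, let $\mathcal C(\Phi)$ consist of the laws $Q$ such that $Q_X\ll\mathbb P_X$ and, for some $\nu\in L^1(\mathcal Q)$,
$$\mathbb E_Q\,g(\Phi,Y)=\mathbb E[\nu(C)\,\mathbb E_C\,g(\Phi,Y)]\quad\text{for all bounded }g.$$
The weights $\nu$ may be negative and unbounded. Guo et al. (2023a) consider affine combinations of whole client laws. Here only the causal part is an affine combination, and the spurious part is free. Since the data do not say which explanation is true, we let $\mathcal C_{\rm all}$ be the union of $\mathcal C(\Phi)$ over all autonomous $\Phi$. The next two theorems are proved in Appendix C.

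**Theorem 3.** *Let Assumption A hold with $\rho=0$.*

1. *$\Phi^\circ$ is autonomous and is a function of every autonomous representation, including $U$.*
2. *$\mathcal C_{\rm all}=\mathcal C(\Phi^\circ)$, and $\mathbb E_Q[Y\mid\Phi^\circ]=f^\circ$ for every $Q\in\mathcal C_{\rm all}$.*
3. *For every $Q\in\mathcal C_{\rm all}$ there is $\tilde Q\in\mathcal C_{\rm all}$ such that, for all $f$,*
$$\mathcal R_{\tilde Q}(f)=\mathcal R_Q(f^\circ)+\mathbb E_Q(f-f^\circ)^2.$$
*In particular, $f^\circ$ solves (OOD).*

The risk of $f^\circ$ does not depend on the spurious part of a client. We next ask how much of $U$ is retained.

A *random labeling function* is $m=m_0+\sum_j\zeta_jb_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$, the $b_j$ have dense span in $L^2(U)$, and $\|m_0\|_\infty+\sum_j\|b_j\|_\infty\le1$. The perturbation of $m_0$ can be arbitrarily small.

**Theorem 4.** *Let Assumption A hold.*

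1. *Suppose the causal parts are complete, meaning that no nonzero $g\in L^2(U)$ has $\mathbb E_Cg=0$ almost surely. Then $f^\circ=m$.*
2. *Suppose instead that the causal parts have uniformly bounded densities $\ell_c(u)$ with respect to the pooled law of $U$. Let $\Lambda(u)\in L^2(\mathcal Q)$ be the function $c\mapsto\ell_c(u)$. Then $\Phi^\circ$ is a function of $\Lambda(U)$. For a random labeling function, almost surely $\Lambda(U)$ is also a function of $\Phi^\circ$. If $\Lambda$ is injective, then almost surely $\Phi^\circ$ and $U$ determine each other, and $f^\circ=m$.*

Part 1 covers Gaussian causal features with a fixed covariance and a client mean that has a density. Part 2 covers finitely many causal types, for which the densities are automatically bounded. For instance, $\Lambda$ is injective for $k+1$ Gaussians on $\mathbb R^k$ with a common covariance and affinely independent means. With $q$ types, all regression features lie in the span of $\ell_1,\dots,\ell_q$, so at most $q-1$ of them generate $\Phi^\circ$. The exceptional labeling functions depend on neither the mixing nor the spurious parts.

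### 4.2. Convergence Analysis

**Assumption C** (Realizability). $\mathcal F$ contains $f^\circ$ and the regression features among $\phi_1,\dots,\phi_M$.

Only functions of $U$ need to be represented. The bias of the method is the error of approximating $f^\circ$ by an average of client-specific linear classifiers:
$$\mathcal A_M(\gamma)=\min_{\omega(\cdot)}\ \big\|f^\circ-\mathbb E[\langle\omega(C),\Phi_M\rangle\mid U]\big\|^2+\gamma\,\mathbb E|\omega(C)|^2 .$$
This quantity does not depend on the spurious parts. The features span a dense subspace of $L^2(\Phi^\circ)$, so constant $\omega$ already gives $\mathcal A_M(\gamma)\to0$ as $M\to\infty$ and $\gamma\to0$. For complete causal parts, $\mathcal A_0(\gamma)\to0$ by (4) below, and no regression step is needed.

**Theorem 5.** *Let Assumptions A and C hold and let $\gamma\in(0,1]$. With either solver,*
$$\mathbb E\|\hat f-f^\circ\|^2\le8\Big(1+\frac\rho\gamma\Big)^2\mathcal A_M(\gamma)+c_M\Big(\frac{\rho^2}\gamma+\frac d{\gamma^2N}\Big),$$
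*where $c_M$ depends only on $M$ and the Lipschitz constants of $h_1,\dots,h_M$.*

*Suppose also that $\rho\le\rho_0\le1$, $d\le N$, and the source condition $\mathcal A_M(\gamma)=O(\gamma^\beta)$ holds with $\beta\in(0,1]$. Then $\gamma=\max\{\rho_0,(d/N)^{1/(\beta+2)}\}$ gives*
$$\mathbb E\|\hat f-f^\circ\|^2=O\big(\rho_0^\beta+(d/N)^{\beta/(\beta+2)}\big).\tag{3}$$

The proof is in Appendix D. The bound transfers to any client $Q$ with $dQ_X/d\mathbb P_X\le H$, because
$$\mathcal R_Q(\hat f)^{1/2}\le\mathcal R_Q(f^\circ)^{1/2}+\sqrt H\,\|\hat f-f^\circ\|.$$
The next theorem, proved in Appendix E, shows that each term of (3) is necessary.

**Theorem 6.** *Fix $\beta\in(0,1]$ and $k\ge1$, and let each client hold $r$ records. Consider the worst-case value of $\mathbb E\|\hat f-f^\circ\|^2$ over federations satisfying Assumption A, $f^\circ\in\mathcal F$, and $\mathcal A_0(\gamma)\le\gamma^\beta$ for all $\gamma$. There is $c>0$, depending only on $r$, with the following properties.*

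1. *Under Assumption B, for some $\mathcal F$ of size $2^k$, every estimator has error at least $c\min\{1,k/N\}^{\beta/(\beta+2)}$, even if it sees all the records. If $r=1$, its error is at least $c$ for every $N$.*
2. *Under Assumption B, for some linear $\mathcal F$ with $D=2k$ and $\sigma=1/D$, every sequentially interactive $\varepsilon$-locally private protocol with $\varepsilon\le1$ has error at least $c\min\{1,D^2/(\varepsilon^2N)\}^{\beta/(\beta+2)}$.*
3. *If Assumption B is weakened to $\rho\le\rho_0\le1$, then for some $\mathcal F$ of size two every estimator has error at least $c\rho_0^\beta$, even if it knows all the client laws.*

Thus a larger fixed number of records does not improve the rate, and under local privacy neither do longer messages.

## 5. A Worked Example

We give an exact calculation in place of experiments. Let $X$ be an angle $t\in[0,2\pi)$ and let $Y=\pm1$. There are two equally likely client types $\xi=\pm\sqrt{2\lambda}$, with laws
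$$\mathbb P_\xi(dt,y)=\big(1+\xi\cos(t-\alpha)\big)\,\frac{1+y\sin t}2\,\frac{dt}{2\pi}.\tag{E}$$
The clients differ only in the law of $U=\cos(t-\alpha)$, so Assumptions A and B hold. The spurious feature is the sign of $W=\sin(t-\alpha)$. Since $\sin t=U\sin\alpha+W\cos\alpha$, we have $m=U\sin\alpha$. Take $\alpha=\pi/4$ and $\lambda=1/8$.

**Results** The predictor $\sin t$ is Bayes optimal on both clients, with the same risk on each. It therefore globally minimizes the objectives of ERM, FedIIR, IRM and REx (Krueger et al., 2021). FedPAIR with $M=0$ has population solution $m/(1+16\gamma)$. Consider an unseen client obtained from the pooled law by reversing the sign of $W$.

| Method | Participating risk | Unseen risk |
|---|---|---|
| Constant predictor | $1$ | $1$ |
| ERM, FedIIR, IRM, REx | $1/2$ | $3/2$ |
| FedPAIR, as $\gamma\to0$ | $3/4$ | $3/4$ |

**Analysis** No invariance test can reject $W$, since its relation to the label never changes during training. But $\mathbb E[Y'\mid X]=\lambda m$, so a single paired regression recovers $U$.

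## 6. Conclusion

Under independent shifts, gradient alignment learns causal features once the risk is removed and the representation is built from paired records. The target is minimax optimal and is learned at the optimal rate, with or without local privacy.

The guarantee has limits. It needs the causal features to vary: if they do not, the constant representation is autonomous and $f^\circ$ is constant. Methods that assume diverse spurious features remain the appropriate choice in that case. The rate (3) needs a source condition, and $c_M$ may grow exponentially in $M$. For non-convex classes, solver (a) assumes that a global minimizer can be found.

## A. Related Work

**Invariant Learning** Peters et al. (2016) intersect all invariant subsets of the observed variables. Mogensen et al. (2022) show that minimal invariant subsets contain only ancestors of the label. Theorem 3 is a counterpart for latent representations, in which the intersection is itself invariant and requires no search. Its third part uses the adversarial construction of Rojas-Carulla et al. (2018).

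Gu et al. (2024) treat nonparametric invariance by selecting variables. Deciding whether a nontrivial invariant predictor exists is NP-hard even for linear models (Gu et al., 2025). Wang et al. (2024) obtain an efficient method for linear models with additive interventions. Wu et al. (2024) iterate regressions on pseudo-labels, starting from the risk minimizer.

**Independent Mechanisms** The idea that two records per environment reveal causal direction is due to Guo et al. (2023b), who test conditional independences among observed variables. Definition 1 is a latent version of such an independence. Reizinger et al. (2025) relate this setting to nonlinear ICA, where recovering features from likelihood ratios between environments goes back to Hyvärinen and Morioka (2016).

Ng et al. (2025) identify a whole latent graph under smooth mixing, additive or heteroscedastic noise, and sufficient changes of all mechanisms. We identify only the causal features. In return, the mixing and the spurious mechanisms are unrestricted, and we obtain optimal rates.

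**Techniques** Construction (2) is color refinement for the operator $K$, started from the label. The least invariant $\sigma$-algebra of a graphon is constructed in this way by Grebík and Rocha (2022). Zhang et al. (2021) connect the related notion of bisimulation to the causal ancestors of a reward. Source conditions are standard in instrumental regression (Darolles et al., 2011). The private gradient estimate adapts a mechanism of Duchi et al. (2018).

## B. More Details on Section 3

**Lemma 7.** *Let Assumption A hold.*

1. *$K\mathbb E_{U,Y}=K\mathbb E_U$ and $\mathbb E_{U,Y}K=\mathbb E_UK$. For $g\in L^2(U,Y)$ we have $\|Kg-\mathbb E_UKg\|\le\rho\|g\|$. Moreover, $U$ is autonomous if and only if $\rho=0$.*
2. *Assumption B implies $\rho=0$.*
3. *$\mathbb E_UK$ maps $L^2(\Phi^\circ,Y)$ into $L^2(\Phi^\circ)$.*
4. *If $\Phi$ is autonomous or $\Phi=\Phi^\circ$, then the conditional law of $Y$ given $\Phi$ is the same for almost all clients.*

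*Proof.* (1) For $g\in L^2(U,Y)$, Assumption A gives $\mathbb E_Cg=\mathbb E_C\mathbb E_Ug$. By (1), this is the first identity, and the second is its adjoint. Hence
$$\rho=\|(I-\mathbb E_{U,Y})K\mathbb E_U\|=\|(I-\mathbb E_U)K\mathbb E_{U,Y}\|,$$
which gives the other claims.

(2) Let $Q_B(dx\mid u,y)$ be the spurious part. By independence, its average over $B$ is the pooled conditional law of $X$ given $(U,Y)$. So $\mathbb E[\mathbb E_Ch\mid A]$ is the integral of $\mathbb E_{U,Y}h$ against the law of $(U,Y)$ indexed by $A$. This vanishes almost surely when $h\perp L^2(U,Y)$. For $g\in L^2(U)$, the mean $\mathbb E_Cg$ is a function of $A$, so the covariance is zero.

(3) The features and the label are bounded, so their monomials span a dense subspace of $L^2(\Phi^\circ,Y)$. By completeness of the schedule, $\mathbb E_UK$ maps each monomial to a feature.

(4) Let $g$ be a bounded function of $(\Phi,Y)$ and put $s=g-\mathbb E_\Phi g$, so that $s\perp L^2(\Phi)$. If $\Phi$ is autonomous, then $\langle s,Ks\rangle=0$. If $\Phi=\Phi^\circ$, then $s\in L^2(U,Y)$, and parts 1 and 3 give $\langle s,Ks\rangle=\langle s,\mathbb E_UKs\rangle=0$. In both cases (1) yields $\mathbb E_Cs=0$ almost surely. Apply this to a countable family of $g$ that determines laws. $\square$

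*Proof of Theorem 2.* Put $\bar f=\mathbb E_Uf$ and $e=f-\bar f$. For a coordinate $\phi$ of $\Phi$, autonomy gives $K((Y-\bar f)\phi)\in L^2(U)$, while $e\phi\perp L^2(U)$. By (1), the cross terms in the penalty vanish. Therefore
$$J_\Phi(f)=J_\Phi(\bar f)+\mathbb E|\mathbb E_C[e\Phi]|^2+\gamma\|e\|^2.\qquad\square$$

## C. Generalization Analysis

*Proof of Theorem 3.* (1) Since $\rho=0$, we have $\mathbb E_UK=K$ on $L^2(U,Y)$. Lemma 7(3) then says that $\Phi^\circ$ is autonomous. Also, each regression feature equals $K[h_j(\phi_{<j},Y)]$. If $\Phi$ is autonomous and $\phi_{<j}$ is a function of $\Phi$, then so is $\phi_j$, for either kind of step. Induction gives the claim.

(2) Part 1 gives $\mathcal C(\Phi)\subseteq\mathcal C(\Phi^\circ)$. Null sets cause no difficulty, because $Q_X\ll\mathbb P_X$ and $\mathbb E[\nu(C)\mathbb P_C]\ll\mathbb P$. Let $Q\in\mathcal C(\Phi^\circ)$ and let $g$ be a bounded function of $(\Phi^\circ,Y)$. By Lemma 7(4),
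$$\mathbb E_Q[g-\mathbb E_{\Phi^\circ}g]=\mathbb E\big[\nu(C)\,\mathbb E_C[g-\mathbb E_{\Phi^\circ}g]\big]=0.$$
So $Q$ and $\mathbb P$ have the same conditional law of $Y$ given $\Phi^\circ$.

(3) Let $\tilde Q(dx,dy)=Q_X(dx)\,\mathbb P(dy\mid\Phi^\circ(x))$. It has the same laws of $X$ and of $(\Phi^\circ,Y)$ as $Q$. Hence $\tilde Q\in\mathcal C_{\rm all}$ and $\mathcal R_{\tilde Q}(f^\circ)=\mathcal R_Q(f^\circ)$. The identity follows from $\mathbb E_{\tilde Q}[Y\mid X]=f^\circ$. Taking suprema over $Q$ shows that $f^\circ$ solves (OOD). $\square$

The main difficulty in Theorem 4 is that the pair operator may have repeated eigenvalues. The following lemma handles them.

**Lemma 8.** *Let $E\subset L^2(U)$ be a finite-dimensional space of bounded functions, with orthogonal projection $\Pi$. For $g\in L^2(U)$ put*
$$\mathcal W(g)=\mathrm{span}\big\{\Pi[(\Pi g)^j],\ \Pi[g(\Pi g)^j]:\ j\ge0\big\}.$$
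*A random labeling function satisfies $\mathcal W(m)=E$ almost surely.*

*Proof.* *Step 1: choosing an element of $E$.* Let $\Psi$ be a vector of basis functions of $E$, and let $\tilde U$ be an independent copy of $U$. By Fubini's theorem, for almost every vector $v$, the event that $\langle v,\Psi(U)-\Psi(\tilde U)\rangle=0$ and $\Psi(U)\ne\Psi(\tilde U)$ is null. Fix such a $v$ and put $\varphi=\langle v,\Psi\rangle$. Every element of $E$ is then almost surely constant on each level set of $\varphi$ that has positive probability.

*Step 2: some $g$ has $\mathcal W(g)=E$.* For $w\in E^\perp$, define a linear map on pairs of real polynomials by
$$L_w(p,q)=\Pi[p(\varphi)+w\,q(\varphi)].$$
Its range is $\mathcal W(\varphi+w)$. Choose $w$ for which the rank is largest, and suppose that some nonzero $\psi\in E$ is orthogonal to the range. Then $\psi$ is orthogonal to all polynomials in the bounded variable $\varphi$, and hence to $L^2(\varphi)$.

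Let $(p,q)\in\ker L_w$ and $w'\in E^\perp$. Then $L_{w+sw'}(p,q)=s\,\Pi[w'q(\varphi)]$. If $\langle\psi,w'q(\varphi)\rangle\ne0$, the vector $\Pi[w'q(\varphi)]$ lies outside the range of $L_w$. The rank of $L_{w+sw'}$ would then be larger for small $s\ne0$. So $\psi q(\varphi)$ is orthogonal to $E^\perp$, that is, $\psi q(\varphi)\in E$.

The polynomials $q$ that occur in $\ker L_w$ form a subspace of finite codimension. The map $q\mapsto\psi q(\varphi)$ therefore has finite rank, and some nonzero $q_0$ satisfies $\psi q_0(\varphi)=0$. Thus $\psi$ vanishes outside finitely many level sets of $\varphi$. By Step 1 it is a function of $\varphi$. This contradicts $0\ne\psi\perp L^2(\varphi)$.

*Step 3: almost every $m$ works.* For the $g$ of Step 2, select $\dim E$ of the spanning vectors that form a basis, and regard their determinant as a function of $g$. Expanding $\Pi g$ in an orthonormal basis shows that this function has the form $F(\pi g)$. Here $\pi:L^2(U)\to\mathbb R^l$ is a continuous linear surjection and $F$ is a nonzero polynomial.

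By density, finitely many of the vectors $\pi b_j$ span $\mathbb R^l$. Hence $\pi m$ has an absolutely continuous law, and $F(\pi m)\ne0$ almost surely. $\square$

*Proof of Theorem 4.* (1) Assumption A and Lemma 7(4) give $\mathbb E_Cm=\mathbb E_CY=\mathbb E_Cf^\circ$. Completeness gives $m=f^\circ$.

(2) For any $g$ we have $\mathbb E_UKg(u)=\int\ell_c(u)\,\mathbb E_cg\;\mathcal Q(dc)$, which is a function of $\Lambda(u)$. By induction, so is every feature.

For the converse, let $S$ be the restriction of $\mathbb E_UK$ to $L^2(U)$. It has the bounded kernel $\int\ell_c(u)\ell_c(u')\,\mathcal Q(dc)$, which does not depend on $m$. So $S$ is compact, and each eigenspace $E$ with positive eigenvalue is a finite-dimensional space of bounded functions. Its projection is $\Pi=q(S)S$ for a function $q$ that is continuous on the spectrum.

Let $V=L^2(\Phi^\circ)$ and $g\in V$. By Lemma 7, both $Sg$ and $S(mg)=\mathbb E_UK(Yg)$ lie in $V$. Approximating $q$ uniformly by polynomials shows that $\Pi g$ and $\Pi(mg)$ lie in $V$. Taking $g=1$ gives $\Pi m\in V$. Taking $g=(\Pi m)^j$ then gives $\mathcal W(m)\subseteq V$. By Lemma 8, almost surely $V$ contains all of these countably many eigenspaces.

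The singular value decomposition of the kernel $\ell$ reads
$$\Lambda(U)=\sum_i\sqrt{\lambda_i}\,\psi_i(U)\,a_i,$$
where the $\psi_i$ are the eigenfunctions just considered and the $a_i\in L^2(\mathcal Q)$ are fixed. Hence $\Lambda(U)$ is a function of $\Phi^\circ$. Finally, an injective measurable map between standard Borel spaces has a measurable inverse on its image. $\square$

## D. Convergence Analysis of FedPAIR

### D.1. Technical Lemmas

**Lemma 9** (One fit). *Condition on the earlier groups. Let $\mathcal L$ be the expected loss of a fit in Algorithm 1, with output $\tilde f$. Put $\kappa=1$ for a regression and $\kappa=\gamma$ for the last fit. For any fixed $f_0\in\mathcal F$ and either solver,*
$$\mathcal L(\tilde f)-\mathcal L(f_0)\le\tfrac\kappa4\|\tilde f-f_0\|^2+\eta,$$
*where $\eta\ge0$ and $\mathbb E\eta\le c\,d/(\kappa n)$ for an absolute constant $c$.*

*Proof.* (a) Put $u=f-f_0$. The losses of $f$ and $f_0$ differ by at most $4|u(X)|+2|u(X')|$. This is at most $12$ and has second moment at most $36\|u\|^2$. Apply Bernstein's inequality and a union bound to a $1/N$-net. With probability at least $1-e^{-s}$, the expected loss difference of every $f\in\mathcal F$ exceeds its empirical value by at most
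$$c'\|u\|\sqrt{\frac{d+s}n}+c'\frac{d+s}n\ \le\ \frac\kappa4\|u\|^2+c''\frac{d+s}{\kappa n}.$$
The $O(1/N)$ error of the net has been absorbed in the constants. The empirical difference is nonpositive at $\tilde f$. Integrating the tail in $s$ gives the claim.

(b) Rotation invariance gives $\mathbb E[\mathrm{sign}\langle v,g\rangle\,v]=\mathbb E|v_1|\,g/|g|$, so the gradient estimate is unbiased. Hölder's inequality gives
$$\mathbb E|v_1|\ge(\mathbb Ev_1^2)^{3/2}(\mathbb Ev_1^4)^{-1/2}\ge(3D)^{-1/2}.$$
So the squared norm of the estimate is at most $G^2=108D/\tau^2$. The expected loss is $\mu$-strongly convex in $\theta$ with $\mu=2\kappa\sigma$.

We use projected SGD with steps $2/(\mu(i+1))$, averaging the $i$-th query point with weight proportional to $i$. Under the conditions just checked, its expected suboptimality is at most $2G^2/(\mu(n+1))$ (Lacoste-Julien et al., 2012). Let $\eta$ be this suboptimality, and use $\tau\ge\varepsilon/3$. $\square$

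**Lemma 10** (Representation error). *Let $\delta^2=\sum_{j\le M}p_j\|\hat\phi_j-\phi_j\|^2$. Then $\mathbb E\delta^2\le c_M(\rho^2+d/N)$.*

*Proof.* Put $e_j=\|\hat\phi_j-\phi_j\|$ and $\Delta_j=L_j\sum_{i<j}e_i$, where $L_j$ is the Lipschitz constant of $h_j$. A local step has $e_j\le\Delta_j$.

In a regression step, Lemma 7(1) shows that the conditional mean of the target given $X$ is within $\Delta_j+\rho$ of $\phi_j$. The excess loss of $\hat\phi_j$ over $\phi_j$ is therefore at least $e_j^2-2e_j(\Delta_j+\rho)$. By Lemma 9 it is at most $e_j^2/4+\eta_j$. Hence $e_j^2\le8(\Delta_j+\rho)^2+2\eta_j$. Induction from $e_0=0$ finishes the proof. $\square$

### D.2. Proof of Theorem 5

**Bounding the bias** Define $T:L^2(X)\to L^2(\mathcal Q;\mathbb R^{M+1})$ by $Tg=\mathbb E_C[g\Phi_M]$. Then
$$T^*\omega=\mathbb E[\langle\omega(C),\Phi_M\rangle\mid X],\qquad T^*Tg=\sum_{j\le M}p_j\phi_j\,\mathbb E_XK(\phi_jg).$$
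Let $S_M=\mathbb E_UT^*T$ on $L^2(U)$, and put $g=(S_M+\gamma)^{-1}f^\circ$. The ridge problem that defines $\mathcal A_M$ is solved by $\omega=Tg$, so
$$\mathcal A_M(\gamma)=\gamma^2\|g\|^2+\gamma\|\omega\|^2=\gamma\langle f^\circ,(S_M+\gamma)^{-1}f^\circ\rangle.\tag{4}$$
Put
$$s=f^\circ-T^*\omega=\gamma g-\sum_{j\le M}p_j\phi_j(\mathbb E_X-\mathbb E_U)K(\phi_jg).$$
Lemma 7(1) gives $\|s\|\le(\gamma+\rho)\|g\|$. Hence
$$\|s\|^2+\gamma\|\omega\|^2\le(1+\rho/\gamma)^2\mathcal A_M(\gamma).\tag{5}$$

**Bounding the error** Lemma 7(4) gives $\mathbb E_C[(Y-f^\circ)\Phi_M]=0$. For $|f|\le1$, Jensen's inequality then shows that the square root of the penalty in $J_{\hat\Phi}(f)$ is within $2\delta$ of $\|T(f-f^\circ)\|$. With $e=\hat f-f^\circ$, it follows that
$$J_{\hat\Phi}(\hat f)-J_{\hat\Phi}(f^\circ)\ge\tfrac12\|Te\|^2-8\delta^2+\gamma\|e\|^2+2\gamma\langle e,f^\circ\rangle.$$
Since $f^\circ=T^*\omega+s$, Young's inequality gives
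$$2\gamma\langle e,f^\circ\rangle\ge-\tfrac12\|Te\|^2-2\gamma^2\|\omega\|^2-\tfrac\gamma4\|e\|^2-4\gamma\|s\|^2.$$
By Lemma 9, the difference of objectives is at most $\frac\gamma4\|e\|^2+\eta$. Combining the three bounds yields
$$\|e\|^2\le8\big(\|s\|^2+\gamma\|\omega\|^2\big)+\frac{16\delta^2+2\eta}\gamma.$$
Take expectations and apply (5) and Lemmas 9 and 10. This proves the first claim. For the stated $\gamma$, we have $\rho/\gamma\le1$, $\rho^2/\gamma\le\gamma^\beta$ and $d/(\gamma^2N)\le\gamma^\beta$, which proves (3). $\square$

## E. Lower Bounds

In each construction below, $Sm=\lambda m$ for some $\lambda>0$, where $S$ is again $\mathbb E_UK$ on $L^2(U)$. Then $\lambda m=\mathbb E_UKY$ is a feature, so $f^\circ=m$. Since $S_0=S/2$, equation (4) gives
$$\mathcal A_0(\gamma)=\frac{\gamma\|m\|^2}{\gamma+\lambda/2}\le2\|m\|^2(\gamma/\lambda)^\beta.$$
The source condition therefore holds whenever $\|m\|^2\le\lambda^\beta/2$.

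*Proof of Theorem 6, parts 1 and 2.* Let $\lambda\le1/8$ and $a=\lambda^{\beta/2}$, and fix $(\alpha_1,\dots,\alpha_k)\in\{0,a\}^k$. A client draws a block $I$ uniformly from $\{1,\dots,k\}$ and an independent sign for $\xi=\pm\sqrt{2\lambda}$. Its records have $X=(I,t)$ and follow (E) with $\alpha=\alpha_I$.

Assumptions A and B hold with $U=(I,\cos(t-\alpha_I))$. Direct integration gives $m=\sin\alpha_I\cos(t-\alpha_I)$, $Sm=\lambda m$ and $\|m\|^2\le\lambda^\beta/2$. The pooled law is the same for all $2^k$ federations.

For part 1, let $\mathcal F$ consist of these $2^k$ predictors. For part 2, let $\Gamma(X)\in\mathbb R^{2k}$ equal $(\cos t,\sin t)$ in block $I$ and zero elsewhere, and let $\Theta$ be a product of unit discs. Then $\sigma=1/D$.

Within one block, the density of $r$ records relative to the product law with $\xi=0$ is
$$q_\alpha=\mathbb E_\xi\prod_{i\le r}\big(1+\xi\cos(t_i-\alpha)\big)\ge2^{-r}.$$
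Odd powers of $\xi$ average to zero. Hence $|q_a-q_0|\le2^{r+1}r\lambda a$, and $q_a=q_0$ when $r=1$.

Consider two federations that differ in one block. The laws of one client's records have $\chi^2$-divergence $O_r(\lambda^{2+\beta}/k)$ and squared total variation distance $O_r(\lambda^{2+\beta}/k^2)$. The full data thus have Kullback–Leibler divergence $O_r(N\lambda^{2+\beta}/k)$.

For a sequentially interactive $\varepsilon$-locally private protocol, the divergence between transcripts is at most $4(e^\varepsilon-1)^2N$ times the squared total variation distance for one client (Duchi et al., 2018). This is $O_r(N\varepsilon^2\lambda^{2+\beta}/k^2)$.

Choose $\lambda^{2+\beta}$ to be a small multiple, depending on $r$, of $\min\{1,k/N\}$ in part 1 and of $\min\{1,k^2/(\varepsilon^2N)\}$ in part 2. When $r=1$, take $\lambda=1/8$. By Pinsker's inequality, the observations under neighboring federations are then within total variation distance $1/2$.

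The squared error is a sum over blocks, and the two candidates on a block are at squared distance $\sin^2a/(2k)$. Under the uniform prior on the $\alpha_j$, the two-point inequality bounds the expected error on each block below by
$$\frac14\cdot\frac{\sin^2a}{2k}\cdot\Big(1-\frac12\Big).$$
The total is at least $\sin^2a/16\ge\lambda^\beta/32$. $\square$

*Proof of Theorem 6, part 3.* Let $\lambda=\rho_0/25$ and $a=\lambda^{\beta/2}/4$. On $\{\pm1\}^3$, take the two equally likely clients $\xi=\pm\sqrt\lambda$ with
$$\mathbb P_\xi(x_1,x_2,y)=\tfrac18\big[1+ay(x_1+x_2)+\xi(x_1+x_2+ay)\big].$$
These masses are positive, because $a\le1/4$ and $|\xi|\le1/5$. For each $i$, the law of $(X_i,Y)$ is $\frac14(1+\xi x_i)(1+ayx_i)$. So Assumption A holds both with $U=X_1$ and with $U=X_2$. In each case $m=aX_i$, $Sm=\lambda m$ and $\|m\|^2\le\lambda^\beta/2$.

Write $\mathbb P_\xi=(1+\xi\psi)\mathbb P$. Then $Kg=\mathbb Eg+\lambda\langle\psi,g\rangle\psi$, and $\|\psi\|^2\le(2+a^2)/(1-2a)\le5$. Hence $\rho\le5\lambda\le\rho_0$ for both choices of $U$.

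The client laws are the same under the two choices, while the targets satisfy $\|aX_1-aX_2\|^2=2a^2$. Every estimator therefore has expected squared error at least $a^2/2\ge\rho_0^\beta/800$ for one of them. $\square$
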